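\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\I{\mathcal{I}}
\def\diiv{\operatorname{div}}
\def\dist{\operatorname{dist}}
\def\eps{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Construction}[Theorem]{Construction}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{Non-Gaussian gamblets for monotone PDEs with rough coefficients: near-linear online complexity and the failure of linear coarse spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gamblets reduce linear PDEs with rough coefficients to coarse problems by conditioning a Gaussian prior. We consider the nonlinear PDE $-\diiv A(x,\nabla u)=g$ on the unit cube of $\R^d$, where $A$ is uniformly monotone and Lipschitz in $\nabla u$ and only measurable in $x$. We show that, for every $g$ in the unit ball of $L^2$, the optimal $H^1$-accuracy $N^{-1/d}$ can be reached in $\mathcal O(N\ln N)$ online operations, whatever the microstructure. The algorithm reads a precomputed table whose size is polynomial in $N$, with a large degree depending on $d$ and on the contrast. For variational problems it approximates the mode of a conditioned Gibbs prior. It also applies to implicit Euler for the parabolic PDE, with one table for all time steps, under regularity assumptions on the data. Gaussian priors, and more generally fixed linear spaces, cannot reach this accuracy with $N$ degrees of freedom. They can lose half of the order of convergence at any contrast larger than one. For $d\geq3$ their worst-case order tends to zero as the contrast grows, so the degree of the table must grow as well.
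\end{abstract}

\section{Introduction}
Numerical homogenization replaces a PDE with rough coefficients by a coarse problem that can be solved, for many source terms or time steps, without returning to the fine scales. For linear elliptic operators with $L^\infty$ coefficients, about $N=H^{-d}$ precomputed basis functions give $H^1$-accuracy $H$ for all $L^2$ sources \cite{BL,MP,O}. Gamblets \cite{O,OS} derive such a basis from a recovery game whose optimal mixed strategy is a Gaussian field, and Owhadi and Zhang \cite{OZ} used them to perform implicit time steps in near-linear complexity. They observe \cite[Rmk.~2.6]{OZ} that for nonlinear PDEs optimal priors need not be Gaussian, and that approximating them might be unstable. This raises two questions. Is anything lost by keeping a Gaussian prior, and hence a linear coarse space? If so, can a non-Gaussian strategy be evaluated stably and at the cost of a coarse problem?

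Although many multiscale methods have been extended to nonlinear PDEs, these extensions leave both questions open. The analysis of \cite{EHG} rests on separation of scales, and that of \cite{HMP} on a linear principal part. The linear space of \cite{V} is built from a linearization, which leaves a term in the error bound. In \cite{LCZ} the space is updated along the nonlinear iteration, which requires new fine-scale solves for each source. The works closest to ours are \cite{CELW}, which uses nonlinear local problems constrained by averages, and \cite{CLLW}, which stores dictionaries of local solutions. Direct tabulation is not polynomial: one expects a coarse flux to depend on about $\ln^dN$ averages, each with $\ln N$ digits. We know of no earlier method for arbitrary rough monotone media that combines accuracy $H$, near-linear online cost and polynomial storage.

In Section \ref{secgam} we construct such a method (Theorem \ref{thmfast}). It is a coarse-to-fine iteration whose corrections are rounded in such a way that everything influencing a given cell, over the whole computation, fits in $\mathcal O(\ln N)$ bits. All fine-scale work can therefore be done in advance. In Section \ref{secpar} we apply it to the nonlinear parabolic PDE. In Section \ref{secgauss} we show that the best linear space of dimension $n$ may be no more accurate than $n^{-1/(2d)}$, up to logarithms. For $d\geq 3$ and large contrast $\kappa$ it may be no more accurate than $n^{-C\kappa^{-1/4}}$. In the linear theory, by comparison, the contrast affects only constants. The longer proofs are in the appendix.

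The iteration combines Zarantonello's contraction \cite{Z}, nested iteration \cite{B}, and the subspace decomposition of Kornhuber, Peterseim and Yserentant \cite{KPY}. Tabulating computations with logarithmically short inputs goes back to \cite{ADKF}, and rounding with an adaptive step is familiar in control theory \cite{BrL}. The lower bounds use Meyers' singular solutions \cite{M} and an orthogonality argument for ridge functions in the spirit of \cite{Ba}.

These are complexity results. The precomputation assumes exact solutions of local Poisson problems, and the table is far too large to be built in practice. We do not treat degenerate fluxes, variable densities or hyperbolic PDEs.

\section{Nonlinear gamblets}\label{secgam}

\subsection{The PDE}
Let $\Omega=(0,1)^d$ with $d\geq1$. A \emph{medium of contrast} $\kappa\geq 1$ is a map $A:\Omega\times\R^d\to\R^d$, measurable in $x$, such that $A(x,0)=0$ and
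\begin{equation}
(A(x,p)-A(x,p'))\cdot(p-p')\geq|p-p'|^2,\qquad |A(x,p)-A(x,p')|\leq\kappa|p-p'|.
\end{equation}
It is \emph{variational} if $A=\partial_pW$ with $W(x,0)=0$. Write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the scalar product and norm of $L^2(\Omega)$, and $\|v\|:=\|\nabla v\|_0$. The operator $\A u:=-\diiv A(x,\nabla u)$ is a bijection from $H^1_0(\Omega)$ to $H^{-1}(\Omega)$, and
\begin{equation}\label{eqmono}
\langle\A u-\A v,u-v\rangle\geq\|u-v\|^2,\qquad\|\A u-\A v\|_{H^{-1}}\leq\kappa\|u-v\|.
\end{equation}
For $\sigma\geq0$ and $g,z\in L^2(\Omega)$, consider
\begin{equation}\label{eqpde}
\sigma(u-z)+\A u=g,\qquad u\in H^1_0(\Omega).
\end{equation}
The case $\sigma=0$ is the elliptic PDE, and $\sigma=1/\Delta t$ is an implicit Euler step. We also allow $\sigma=\infty$. In that case \eqref{eqpde} means $u=z$, we assume $\A u\in L^2(\Omega)$, and $g$ is ignored.

Unless stated otherwise, $C$ denotes constants depending only on $d$.

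\subsection{The hierarchy of measurement functions}
Let $\I^{(k)}$ be the partition of $\Omega$ into cubic cells of side $h_k=2^{-k}$. Let $\Phi^{(k)}$ be the space of functions that are constant on these cells, and $\Pi_k$ the $L^2$-projection onto it. Write $Z_k:=H^1_0(\Omega)\cap\ker\Pi_k$. For $v\in H^1_0(\Omega)$, Poincar\'e's inequalities give
\begin{equation}\label{eqpoin}
\|v-\Pi_kv\|_0\leq\pi^{-1}h_k\|v\|,\qquad\|v\|_0\leq\pi^{-1}\|v\|.
\end{equation}
The last level is $q\geq1$, and we write $H=h_q$ and $N=H^{-d}$. The mesh $\I^{(q)}$ need not resolve any feature of $A$.

\subsection{The hierarchy of games}
In the game of level $k$, Player I picks $u$ with $\|\A u\|_0\leq1$. Player II is shown $\Pi_ku$, bets on a function $v$, and loses $\|u-v\|$. Our strategy for Player II is the case $\sigma=\infty$ of the following definition.

\begin{Definition}
The \emph{gamblet approximation} $u^{(k)}\in H^1_0(\Omega)$ of \eqref{eqpde} is the solution of
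\begin{equation}\label{eqlevel}
\sigma\Pi_k(u^{(k)}-z)+\A u^{(k)}=\Pi_kg.
\end{equation}
For $\sigma=\infty$ this means $\A u^{(k)}\in\Phi^{(k)}$ and $\Pi_ku^{(k)}=\Pi_kz$. Here $k\geq 1$, and we set $u^{(0)}:=0$.
\end{Definition}

Existence and uniqueness follow from Lemma \ref{lemcontr} below. The function $u^{(k)}$ lies on the manifold $\A^{-1}\Phi^{(k)}$, which for linear $\A$ is the span of the gamblets of \cite{O}.

\begin{Theorem}\label{thmgame}
For every medium of contrast $\kappa$ and every $\sigma\in[0,\infty]$:
\begin{enumerate}
\item $\|u-u^{(k)}\|\leq\pi^{-1}h_k\|\A u\|_0$.
\item Replacing $z$ by $z+w$, with $w\in H^1_0(\Omega)$, moves $u^{(k)}$ by at most $\kappa\|w\|$.
\item Every strategy based on $n$ continuous real measurements of $u$, or of $\A u$, has worst-case loss at least $(C\kappa)^{-1}n^{-1/d}$.
\end{enumerate}
\end{Theorem}
\begin{proof}
(1) Let $e=u-u^{(k)}$. For finite $\sigma$ we have $\sigma\Pi_ke+\A u-\A u^{(k)}=(I-\Pi_k)\A u$. Testing with $e$ gives $\|e\|^2\leq(\A u,e-\Pi_ke)$. For $\sigma=\infty$ the same inequality holds because $e\in Z_k$. Now apply \eqref{eqpoin}.

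(2) Let $\tilde u$ be the new solution and $e=\tilde u-u^{(k)}$. Then $\langle\A\tilde u-\A u^{(k)},e-w\rangle$ equals $-\sigma\|\Pi_k(e-w)\|_0^2$ for finite $\sigma$ and vanishes for $\sigma=\infty$. Hence $\|e\|^2\leq\kappa\|e\|\|w\|$.

(3) Let $g$ range over the unit $L^2$-sphere in the span of the first $n+1$ Dirichlet eigenfunctions of $-\Delta$. By the Borsuk--Ulam theorem, used as in \cite{DHM}, there is a $g$ for which $\A^{-1}g$ and $\A^{-1}(-g)$ have the same measurements. Their distance is at least $2\kappa^{-1}\|g\|_{H^{-1}}\geq(C\kappa)^{-1}n^{-1/d}$.
\end{proof}

For variational media this strategy comes from a prior that does not depend on the measurements, namely the Gibbs measure of $E(v):=\int_\Omega W(x,\nabla v)$. The first assertion below is in essence due to Burger and Lucka \cite{BuL}.

\begin{Proposition}
Let $X\subset H^1_0(\Omega)$ be finite dimensional with $\Pi_kX=\Phi^{(k)}$, and let $T>0$. Let $\xi$ have density proportional to $e^{-E/T}$ on the fiber $X_u:=\{v\in X:\Pi_kv=\Pi_ku\}$, and let $v_X$ minimize $E$ on $X_u$. Then $v_X$ minimizes over $v\in X_u$ the expected energy error
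\[
\E\big[E(v)-E(\xi)-\langle\A\xi,v-\xi\rangle\big].
\]
Furthermore $\E\|\xi-v_X\|^2\leq T\dim X$ and, for $\sigma=\infty$, $\|v_X-u^{(k)}\|\leq\kappa\dist(u^{(k)},X_u)$.
\end{Proposition}
\begin{proof}
Integration by parts gives $\E\langle\A\xi,\xi-v\rangle=T\dim X_u$ for every $v\in X_u$, which proves the first assertion. Both $\A v_X$ and $\A u^{(k)}$ annihilate $X\cap Z_k$, so the two estimates follow from \eqref{eqmono}.
\end{proof}

\subsection{Uniformly bounded contraction rates}
Extend $y\in\Phi^{(k)}$ by zero to the cells outside $\Omega$. The \emph{jumps} of $y$ are the differences $y_Q-y_{Q'}$ between cells that share a face. Define $|y|_k$ and the symmetric operator $D_k$ by
\[
|y|_k^2=(D_ky,y):=h_k^{d-2}\sum_{\rm faces}(y_Q-y_{Q'})^2 .
\]
Thus $D_k$ is the standard finite difference Dirichlet Laplacian, which the discrete sine transform diagonalizes. Write $Q^+$ for the block of $3^d$ cells centered at $Q$.

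\begin{Construction}
Let $\varphi_k$ consist of one rescaled copy per cell of a fixed smooth bump with mean one and compact support in the cell.
\begin{enumerate}
\item For $y\in\Phi^{(k)}$, let $\bar y$ be the continuous piecewise multilinear function that vanishes on $\partial\Omega$ and equals, at each interior vertex, the mean of the adjacent values of $y$. Set $\Lambda_ky:=\bar y+\varphi_k(y-\Pi_k\bar y)$. Define $\Lambda_k^*f\in\Phi^{(k)}$ by $(\Lambda_k^*f,y)=\langle f,\Lambda_ky\rangle$.
\item For each vertex $i$, including boundary vertices, let $\omega_i\subset\Omega$ be the patch of adjacent cells and $Z_{k,i}:=Z_k\cap H^1_0(\omega_i)$. For $f\in H^{-1}(\Omega)$, let $w_i\in Z_{k,i}$ solve $(\nabla w_i,\nabla w)=\langle f,w\rangle$ for all $w\in Z_{k,i}$. Set $B_kf:=\sum_iw_i$.
\end{enumerate}
\end{Construction}

Note that $\Pi_k\Lambda_k=I$. Note also that $\nabla\Lambda_ky$ on $Q$ is determined by the jumps of $y$ inside $Q^+$. Indeed, $\Lambda_k$ reproduces constants on cells that do not touch $\partial\Omega$, and for the other cells these jumps determine the values of $y$.

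For $\tau>0$ define
\begin{align}
b_k(v)&:=\tau(D_k+\tau\sigma)^{-1}\big(\Pi_kg+\sigma\Pi_k(z-v)-\Lambda_k^*\A v\big),\label{eqb}\\
F_k(v)&:=v+\Lambda_kb_k(v)-\tau B_k\A v,
\end{align}
with $b_k(v):=\Pi_k(z-v)$ if $\sigma=\infty$. The data $\sigma,g,z$ enter $F_k$ only through $b_k$.

\begin{Lemma}\label{lemcontr}
There exist $C_0=C_0(d)\geq1$ and Hilbert norms $[\cdot]_k$ on $H^1_0(\Omega)$ such that
\[
C_0^{-1}\|v\|\leq[v]_k\leq C_0\|v\|,\qquad|\Pi_kv|_k\leq[v]_k,\qquad[\Lambda_ky]_k=|y|_k.
\]
Fix $\tau=C_0^{-6}\kappa^{-2}$ and $\nu=C_0^{-8}\kappa^{-2}/4$. For every $\sigma\in[0,\infty]$, the map $F_k$ is a $(1-2\nu)$-contraction in $[\cdot]_k$, and its fixed point is the unique solution $u^{(k)}$. For finite $\sigma$,
\begin{equation}\label{eqres}
\Pi_k\big(F_k(v)-F_k(v')\big)=(D_k+\tau\sigma)^{-1}D_k\,y\quad\text{for some $y$ with }|y|_k\leq[v-v']_k.
\end{equation}
\end{Lemma}
The proof is in Subsection \ref{subcontr}.

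\subsection{Algorithms}
We perform $m$ steps on each level, so step $t\in\{1,\ldots,qm\}$ has level $k(t)=\lceil t/m\rceil$. The coarse corrections are rounded with a step size that is a power of two. It may vary slowly in space, decrease slowly with $t$, and increase freely with $t$. Fix $\theta=2^{-l}$ with an integer $l\geq1$.

\begin{Construction}\label{consround}
Set $\Delta_0(\Omega)=H$. At step $t$, let $k=k(t)$ and $b\in\Phi^{(k)}$. For $Q\in\I^{(k)}$, let $J(Q)$ be the largest absolute jump of $b$ across a face of $Q$, and let $\hat Q\in\I^{(k(t-1))}$ be the cell containing $Q$. Let $\Delta'(Q)$ be the least power of two not smaller than $\theta\max\{J(Q),\Delta_{t-1}(\hat Q)\}$. Set
\[
\Delta_t(Q):=\max_{Q'\in\I^{(k)}}\theta^{|Q-Q'|_1}\Delta'(Q'),
\]
where $|Q-Q'|_1$ is the lattice distance. Let $\operatorname{Round}_t(b)$ take on each $Q$ a multiple of $\Delta_t(Q)$ nearest to $b_Q$.
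\end{Construction}

\begin{algorithm}[ht]
\caption{Rounded nonlinear gamblet solve.}\label{alg}
\begin{algorithmic}[1]
\STATE $v_0=0$
\FOR{$t=1$ to $qm$, with $k=k(t)$,}
\STATE $\tilde b_t=\operatorname{Round}_t\big(b_k(v_{t-1})\big)$
\STATE\label{lineupd} $v_t=v_{t-1}+\Lambda_k\tilde b_t-\tau B_k\A v_{t-1}$
\ENDFOR
\STATE Return $v=v_{qm}$
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{lemerr}
Let $\eta\in(0,1]$. There are integers $l\leq C\ln(2\kappa)$ and $m\leq C\kappa^2\ln(2/\eta)$, depending only on $d,\kappa,\eta$, such that for all $\sigma,g,z$
\[
\|v-u^{(q)}\|\leq\eta(H+S),\qquad\text{where }S:=\max_{1\leq k\leq q}2^{k-q}\|u^{(k)}-u^{(k-1)}\|.
\]
Furthermore $\Delta_t(Q)\leq C\,2^{q(1+d/2)}(1+S)$ for all $t$ and $Q$.
\end{Lemma}
The proof is in Subsection \ref{suberr}.

\subsection{Fast nonlinear gamblet solve}
As written, Algorithm \ref{alg} manipulates fine-scale functions. We now show that only polynomially many different ones can appear on a given cell.

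\begin{Definition}
Let $Q\in\I^{(k(t))}$, and consider the cells of level $k(t)$ within sup-distance $(4m+2)h_{k(t)}$ of $Q$. The \emph{symbol} at $(t,Q)$ lists the values of $\Delta_t$ on these cells and the jumps of $\tilde b_t$ across their faces. The \emph{word} at $(t,Q)$ is the sequence of the symbols at $(t',Q_{t'})$ for $1\leq t'\leq t$, where $Q_{t'}\in\I^{(k(t'))}$ contains $Q$.
\end{Definition}

\begin{Lemma}\label{lemword}
Fix $A,q,\eta$ and $L\geq1$.
\begin{enumerate}
\item The word at $(t,Q)$ determines $\nabla v_t$ on $Q^+\cap\Omega$, whatever the data $\sigma,g,z$.
\item For all data with $S\leq L$, this word belongs to an explicit set of at most $L\,2^{Cqlm^{d+1}}$ words.
\end{enumerate}
\end{Lemma}
\begin{proof}
(1) By Line \ref{lineupd}, $\nabla v_t$ on a cell $Q$ is determined by $\nabla v_{t-1}$ on $Q^+$ and by the jumps of $\tilde b_t$ inside $Q^+$. So step $t$ enlarges the domain of dependence by at most $2h_{k(t)}$. Since $v_0=0$, $\nabla v_t$ on $Q^+$ is determined by the jumps of the functions $\tilde b_{t'}$, $t'\leq t$, within distance
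\[
h_{k(t)}+2\sum_{t''=t'}^th_{k(t'')}\leq(4m+1)h_{k(t')}
\]
of $Q$. The word lists all of them.

(2) Let $n_{t'}=\log_2\Delta_{t'}(Q_{t'})$. By Construction \ref{consround}, the $t$ integers $n_{t'}-n_{t'-1}+l$ are nonnegative. Their sum is $n_t+q+lt$, which by Lemma \ref{lemerr} is at most $\Sigma:=Cqlm+\log_2L$. This leaves at most $2^{\Sigma+t}$ sequences $(n_{t'})$.

Given $n_{t'}$, consider the symbol at $(t',Q_{t'})$, which involves at most $Cm^d$ cells. The exponents of $\Delta_{t'}$ on adjacent cells differ by at most $l$, so they can be chosen in at most $(2l+1)^{Cm^d}$ ways.

Let $\Delta$ be the smaller of the step sizes on the two sides of a face, or the only one for a boundary face. The unrounded jump and the larger step size are both at most $\Delta/\theta$. The rounded jump is therefore a multiple of $\Delta$ of size at most $2\Delta/\theta$, and has at most $4/\theta+1$ possible values. Each of the $t\leq qm$ symbols thus has at most $2^{Clm^d}$ possibilities.
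\end{proof}

By an \emph{operation} we mean an arithmetic operation or comparison on real numbers, or a memory access.

\begin{Theorem}\label{thmfast}
Let $A$ be a medium of contrast $\kappa$ and let $q\geq1$. There is a table, depending only on $A$ and $q$, that contains at most $N^\beta$ numbers, pointers and functions on cells, where $\beta=C\kappa^{2d+3}$, and has the following property.

Let $\sigma\in[0,\infty]$ and let $u$ solve \eqref{eqpde} with $\|\A u\|_0\leq1$. From $\sigma$, $\Pi_qg$, $\Pi_qz$ and the table, and without evaluating $A$, one can compute in $C(d,\kappa)\,N\ln N$ operations a number $y_Q$ and the address of a tabulated function $\chi_Q$ for each $Q\in\I^{(q)}$. The function $v$ equal to $y_Q+\chi_Q$ on each $Q$ belongs to $H^1_0(\Omega)$, and
\[
\|\nabla(u-v)\|_{L^2(\Omega)}\leq3N^{-1/d}.
\]
Each entry of the table is obtained from evaluations of $A$ and at most $C(d,\kappa)\ln N$ Poisson problems in the spaces $Z_{k,i}$.
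\end{Theorem}
\begin{proof}
Take $\eta=L=1$. Theorem \ref{thmgame} and \eqref{eqpoin} give $\|u-u^{(k)}\|\leq h_k/\pi$ for $0\leq k\leq q$. Hence $S\leq H$, and Lemma \ref{lemerr} gives the error bound for the output of Algorithm \ref{alg}.

\emph{The table.} For each $(t,Q)$, enumerate the words of Lemma \ref{lemword}, discarding those whose jumps are not the jumps of piecewise constant functions. For each remaining word, compute $\nabla v_t$ on $Q^+$ by running Line \ref{lineupd} on the domain of dependence. For $Q'=Q$ and for each child $Q'$ of $Q$, with $k$ the level of $Q'$, store
\begin{equation}\label{eqentry}
(\Lambda_k^*\A v_t)_{Q'}\qquad\text{and}\qquad(\Pi_kv_t)_{Q'}-(\Pi_{k(t)}v_t)_Q.
\end{equation}
Both numbers depend only on $\nabla v_t$ on $Q^+$, because $\Lambda_k1_{Q'}$ is supported there. For $t=qm$, also store the restriction $\chi_Q$ of $v_t-\Pi_qv_t$ to $Q$.

Arrange the entries in a tree, in which each word points to its extensions by one symbol. There are at most $2mN$ pairs $(t,Q)$, so the table has size at most $N^{Clm^{d+1}}\leq N^\beta$.

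\emph{The online stage.} We keep only the vector $\Pi_{k(t)}v_t$ and, for each cell, a pointer to its current word. The numbers \eqref{eqentry} supply $\Lambda_k^*\A v_{t-1}$, and they supply $\Pi_kv_{t-1}$ when the level changes. Then \eqref{eqb} is computed by fast sine transforms, and $\Delta_t$ by two sweeps in each coordinate direction. Each rounding costs $\mathcal O(\ln N)$ comparisons, since the numbers to be rounded, the step sizes and their inverses are polynomially bounded in $N$.

Finally $\Pi_kv_t=\Pi_kv_{t-1}+\tilde b_t$, and each pointer is advanced by reading one symbol. A step of level $k$ thus costs $C(d,\kappa)2^{kd}\ln N$ operations, and we sum over the steps.
\end{proof}

\begin{Remark}\label{rmkgen}
For $\sigma=0$ the hypothesis is $\|g\|_0\leq1$, and Theorem \ref{thmgame} shows that the number of inputs read is of optimal order. For $\sigma=\infty$ the theorem evaluates Player II's bet. For arbitrary $\eta$ and $L$, the same table and online stage execute Algorithm \ref{alg} on all data with $S\leq L$. The table then has size at most $LN^{Clm^{d+1}}$.
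\end{Remark}

\section{The parabolic PDE with rough coefficients}\label{secpar}
Consider $\partial_tu+\A u=g$ on $\Omega\times(0,1)$ with zero Dirichlet data. Its implicit Euler time discretization is
\begin{equation}
\frac{U_n-U_{n-1}}{\Delta t}+\A U_n=g_n,\qquad1\leq n\leq1/\Delta t,
\end{equation}
where $g_n=g(\cdot,n\Delta t)$. We assume that $U_0\in H^1_0(\Omega)$ and
\begin{equation}\label{eqdata}
\|\A U_0\|_0+\|g_0\|_0+\sum_n\|g_n-g_{n-1}\|_0\leq1 .
\end{equation}
Start from $y_n=\Pi_qU_0$ for $n=0$. At time step $n$, let $u_n^{\rm ap}$ be the output of Algorithm \ref{alg} with data $\sigma=1/\Delta t$, $z=y_{n-1}$ and $g_n$. Then make one more coarse update, without rounding:
\[
y_n:=\Pi_qu_n^{\rm ap}+b_q(u_n^{\rm ap}).
\]

\begin{Theorem}\label{thmpar}
There exist $\eta,\beta,C>0$, depending only on $d$ and $\kappa$, such that under \eqref{eqdata}, for every $\Delta t\in(0,1]$,
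\[
\max_n\|y_n-U_n\|_0+\Big(\Delta t\sum_n\|u_n^{\rm ap}-U_n\|^2\Big)^{1/2}\leq CN^{-1/d}.
\]
Each time step costs $CN\ln N$ operations, given $\Pi_qg_n$ and a table of size at most $N^\beta$. The table does not depend on $\Delta t$, $U_0$ or $g$.
\end{Theorem}
We refer to Subsection \ref{subpar} for the proof.

\section{The cost of a Gaussian prior}\label{secgauss}
Suppose that Player II conditions a Gaussian prior on $n$ fixed linear measurements and bets on the conditional mean. This bet is affine in the measurements, so it lies in a fixed linear space of dimension at most $n+1$. Its worst-case loss is therefore at least $d_{n+1}(A)$, where
\[
d_n(A):=\inf_{\substack{V\subset H^1_0(\Omega)\\ \dim V\leq n}}\ \sup_{\|g\|_0\leq1}\ \inf_{v\in V}\|\A^{-1}g-v\|
\]
is the Kolmogorov width. The same bound applies to any Galerkin method whose space does not depend on $g$. For linear media, $d_n(A)\leq Cn^{-1/d}$ by Theorem \ref{thmgame}.

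\begin{Theorem}\label{thmgauss}
The following hold for all $n\geq2$, with constants $c>0$ independent of $n$.
\begin{enumerate}
\item Every medium of contrast $\kappa$ satisfies $d_n(A)\leq Cn^{-1/(d\beta)}$, with $\beta$ as in Theorem \ref{thmfast}.
\item For every $d\geq1$ and $\kappa>1$ there is a variational medium of contrast $\kappa$ with
\[
d_n(A)\geq c\,n^{-1/(2d)}(\ln n)^{-d-2}.
\]
\item For every $d\geq3$ and every integer $P\geq10$ there is a variational medium of contrast $5P^4$ with
\[
d_n(A)\geq c\,n^{-11/P}.
\]
Its energy $W$ is entire in $p$, and each $p$-derivative of $W$ of order at least two is bounded on $\Omega\times\R^d$.
\end{enumerate}
\end{Theorem}
The proof is in Subsection \ref{subgauss}.

\begin{Remark}
By (3), a method that reaches accuracy $\mathcal O(N^{-1/d})$ by combining precomputed functions may need $cN^{P/(11d)}$ of them. For $d\geq3$ and large $\kappa$, the least possible degree $\beta$ in Theorem \ref{thmfast} therefore lies between $C^{-1}\kappa^{1/4}$ and $C\kappa^{2d+3}$. We do not determine the correct power of $\kappa$, nor whether the degree must grow when $d=2$.
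\end{Remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{lemcontr}}\label{subcontr}
We drop the index $k$. Poincar\'e's inequality on pairs of adjacent cells gives $|\Pi v|\leq C\|v\|$. Since $\nabla\Lambda y$ depends locally and linearly on the jumps of $y$, scaling gives $\|\Lambda y\|\leq C|y|$.

Let $T$ be the sum of the $H^1_0$-orthogonal projections of $Z$ onto the spaces $Z_i$. Each cell lies in $2^d$ patches, so $T\leq2^d$. For a lower bound, let $\phi_i$ be the multilinear hat functions. Any $w\in Z$ is the sum of the functions
\[
w_i:=\phi_iw-\varphi\,\Pi(\phi_iw)\in Z_i,
\]
and $\sum_i\|w_i\|^2\leq C(\|w\|^2+h^{-2}\|w\|_0^2)\leq C\|w\|^2$ by \eqref{eqpoin}. The Cauchy--Schwarz inequality gives
\[
\|w\|^2=\sum_i(\nabla w,\nabla w_i)\leq C\|w\|\,(\nabla Tw,\nabla w)^{1/2},
\]
so $T\geq C^{-1}$.

Write $v=\Lambda y+w$ with $y=\Pi v$ and $w\in Z$, and define
\[
[v]^2:=|y|^2+(\nabla T^{-1}w,\nabla w).
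\]
This norm has the stated properties, and its Riesz map is $f\mapsto\Lambda D^{-1}\Lambda^*f+Bf$. In this norm $\A$ is strongly monotone with constant $C_0^{-2}$ and Lipschitz with constant $C_0^2\kappa$. Hence the map
\[
G(v):=v-\tau(\Lambda D^{-1}\Lambda^*+B)\A v
\]
has squared Lipschitz constant at most $1-2\tau C_0^{-2}+\tau^2C_0^4\kappa^2=1-4\nu\leq(1-2\nu)^2$.

The $Z$-components of $F(v)$ and $G(v)$ agree. For finite $\sigma$,
\[
\Pi F(v)=(D+\tau\sigma)^{-1}\big(D\,\Pi G(v)+\tau\Pi(g+\sigma z)\big),
\]
and for $\sigma=\infty$ we have $\Pi F(v)=\Pi z$. Since $(D+\tau\sigma)^{-1}D$ does not increase $|\cdot|$, this proves the contraction property and \eqref{eqres}.

Finally, $F(v)=v$ if and only if $B\A v=0$ and $b(v)=0$. The first condition says that $\A v$ annihilates $Z$, that is, $\A v\in\Phi$. In that case $\Lambda^*\A v=\A v$, and the second condition is \eqref{eqlevel}. \qed

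\subsection{Proof of Lemma \ref{lemerr}}\label{suberr}
Let $s_t^2:=h_{k(t)}^{d-2}\sum_Q\Delta_t(Q)^2$. Fix $t$, and write $k=k(t)$ and $b=b_k(v_{t-1})$. Then $|\tilde b_t-b|_k\leq Cs_t$. Since $\sum_{Q}\theta^{2|Q-Q'|_1}\leq2^d$, Construction \ref{consround} gives
\[
s_t\leq C\theta\,(|b|_k+s_{t-1}).
\]
By Lemma \ref{lemcontr},
\[
|b|_k\leq[F_k(v_{t-1})-v_{t-1}]_k\leq2[v_{t-1}-u^{(k)}]_k.
\]
As $v_t=F_k(v_{t-1})+\Lambda_k(\tilde b_t-b)$, we obtain
\[
[v_t-u^{(k)}]_k+s_t\leq(1-2\nu+C\theta)\big([v_{t-1}-u^{(k)}]_k+s_{t-1}\big).
\]
Choose the least $l\geq 1$ with $C\theta\leq\nu$ and the least $m$ with $C_0^2(1-\nu)^m\leq\eta/4$. Then $G_k:=\|v_{km}-u^{(k)}\|+s_{km}$ satisfies
\[
G_k\leq\frac\eta4\big(G_{k-1}+2^{q-k}S\big),\qquad G_0=H.
\]
Summing the geometric series gives $G_q\leq\eta(H+S)$. The same inequalities give $s_t\leq C2^q(1+S)$ for all $t$, and $\Delta_t(Q)\leq2^{qd/2}s_t$. \qed

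\subsection{Proof of Theorem \ref{thmpar}}\label{subpar}
Here $C$ depends on $d$ and $\kappa$ but not on $\eta$, and we drop the index $q$.

Let $\dot U_n:=g_n-\A U_n$, so that $\dot U_n=\sigma(U_n-U_{n-1})$ for $n\geq1$. Testing $\dot U_n-\dot U_{n-1}$ with $\dot U_n$ and using monotonicity gives $\|\dot U_n\|_0\leq\|\dot U_{n-1}\|_0+\|g_n-g_{n-1}\|_0$. By \eqref{eqdata}, $\|\A U_n\|_0\leq2$, and so $\|U_n\|\leq1$.

Let $\hat u_n$ be the exact level $q$ solution of \eqref{eqlevel} for the data of time step $n$. Write
\[
\hat e_n=\hat u_n-U_n,\qquad e_n=y_n-\Pi U_n,\qquad\delta_n=\|u_n^{\rm ap}-\hat u_n\|,
\]
all three being zero for $n=0$. Then $e_n=\Pi\hat e_n+r_n$ with $r_n=\Pi(F(u_n^{\rm ap})-F(\hat u_n))$. By \eqref{eqres}, and because $\tau\sigma(D+\tau\sigma)^{-1}$ does not increase $|\cdot|$,
\begin{equation}\label{eqrn}
|r_n|\leq C\delta_n,\qquad\sigma(r_n,y)\leq C\delta_n|y|\quad\text{for all }y\in\Phi^{(q)}.
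\end{equation}
Subtracting the two schemes gives
\[
\sigma(\Pi\hat e_n-e_{n-1})+\A\hat u_n-\A U_n=(\Pi-I)\A U_n.
\]
Testing with $\hat e_n$ yields
\[
\frac\sigma2\big(\|\Pi\hat e_n\|_0^2-\|e_{n-1}\|_0^2\big)+\|\hat e_n\|^2\leq H\|\hat e_n\|.
\]
By \eqref{eqrn} with $y=2\Pi\hat e_n+r_n$, we also have $\sigma(\|e_n\|_0^2-\|\Pi\hat e_n\|_0^2)\leq C\delta_n(\|\hat e_n\|+\delta_n)$. Therefore
\begin{equation}\label{eqen}
\sigma\big(\|e_n\|_0^2-\|e_{n-1}\|_0^2\big)+\|\hat e_n\|^2\leq C(H^2+\delta_n^2).
\end{equation}

The functions $y_{n-1}$ and $U_{n-1}+\Lambda e_{n-1}$ have the same cell averages. By Theorem \ref{thmgame}, the level $k$ solution at time step $n$ is thus within $h_k+C|e_{n-1}|$ of $U_n$. So the quantity $S$ at this time step satisfies $S_n\leq C(H+|e_{n-1}|)$, and Lemma \ref{lemerr} gives
\[
\delta_n\leq C\eta\big(H+\|\hat e_{n-1}\|+\delta_{n-1}\big).
\]
For small $\eta$ this implies $\sum_{j\leq n}\delta_j^2\leq C\eta^2(nH^2+\sum_{j\leq n}\|\hat e_j\|^2)$. Summing \eqref{eqen}, and decreasing $\eta$ once more, we obtain
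\[
\|e_n\|_0^2+\Delta t\sum_{j\leq n}\big(\|\hat e_j\|^2+\delta_j^2\big)\leq CH^2.
\]
Together with \eqref{eqpoin} this proves the error bound.

It also gives $|e_n|\leq CH^{-1}\|e_n\|_0\leq C$, so $S_n\leq L$ for some $L=L(d,\kappa)$. The complexity bounds follow from Remark \ref{rmkgen}. \qed

\subsection{Proof of Theorem \ref{thmgauss}}\label{subgauss}

\paragraph{Proof of (1).}
Take the largest $q$ with $2^{qd\beta}\leq n$; if $q=0$ the bound is trivial. The gradient of the output of Theorem \ref{thmfast} lies in the span of the tabulated fields $1_Q\nabla\chi_Q$. Projecting this span orthogonally onto $\nabla H^1_0(\Omega)$ gives a space of dimension at most $n$ with accuracy $3\cdot2^{-q}\leq6n^{-1/(d\beta)}$.

\paragraph{Probes.}
For the lower bounds we perturb a linear medium by nonlinear laminates. Fix $0<\eps\leq1/32$. A \emph{probe} is a term
\[
\eps\,\rho(x)\cos(\lambda\psi(x))\,\ell(x)^2\Big(1-\cos\frac{p\cdot e(x)}{\ell(x)}\Big).
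\]
Here $\rho\in C_c^\infty(\Omega)$ takes values in $[0,1]$. The functions $\psi$ and $\ell>0$ are smooth near the support of $\rho$, with $\nabla\psi\neq0$, and $e=\nabla\psi/|\nabla\psi|$. The Hessian in $p$ of a probe has norm at most $\eps$.

Let $W$ be the sum of $\frac12p\cdot a(x)p$ and of countably many probes with disjoint supports, where $a\geq I/2$ is bounded and symmetric. The corresponding operator $\A$ is strongly monotone with constant $1/3$. We normalize this constant at the end, which only rescales the sources.

\begin{Lemma}\label{lemprobe}
Consider $K$ of the probes, indexed by $s$, with a common frequency $\lambda$. Suppose that $ae_s=e_s$ on their supports and that $\|\ell_s\rho_s\|_0^2=2F^2/K$ for some $F>0$. Let $n_s\in\R^P$ be distinct vectors with positive integer entries. Let $U_c\in H^1_0(\Omega)$ and $g_c\in L^2(\Omega)$ depend linearly on $c\in[0,2\pi]^P$, not depend on $\lambda$, and satisfy:
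\begin{enumerate}
\item[(i)] $\|g_c+\diiv(a\nabla U_c)\|_{H^{-1}}\leq\eps^2F$;
\item[(ii)] $|e_s\cdot\nabla U_c/\ell_s-c\cdot n_s|\leq\eps$ on the support of $\rho_s$;
\item[(iii)] $\nabla U_c=0$ on the supports of all the other probes.
\end{enumerate}
If $\lambda$ is large enough, independently of the other probes, then for every subspace $V\subset H^1_0(\Omega)$ of dimension at most $K/2$ there is a $c$ with $\dist(\A^{-1}g_c,V)\geq\eps F/5$.
\end{Lemma}
\begin{proof}
All $o(1)$ terms refer to $\lambda\to\infty$ and are uniform in $c$ and $V$. Let
\[
f_s:=\ell_s\rho_s\cos(\lambda\psi_s)e_s,\qquad f^c:=\sum_s\sin(c\cdot n_s)f_s.
\]
The $f_s$ are orthogonal, and $\|f_s\|_0^2=F^2/K+o(1)$ by the Riemann--Lebesgue lemma. The gradient of $\ell_s\rho_s\sin(\lambda\psi_s)/(\lambda|\nabla\psi_s|)$ is $f_s+o(1)$, uniformly in $x$. So there is $\tilde U\in H^1_0(\Omega)$, equal to $U_c$ outside the $K$ probes, with
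\[
\nabla\tilde U=\nabla U_c-\eps f^c+o(1).
\]
By (iii) and $af_s=f_s$,
\[
\partial_pW(x,\nabla\tilde U)-a\nabla U_c=\eps\sum_s\Big(\sin\frac{e_s\cdot\nabla\tilde U}{\ell_s}-\sin(c\cdot n_s)\Big)f_s+o(1).
\]
By (ii), each bracket is at most $2\eps+o(1)$ in absolute value. With (i), this gives $\|\A\tilde U-g_c\|_{H^{-1}}\leq3\eps^2F+o(1)$. Hence $u_c:=\A^{-1}g_c$ satisfies $\|u_c-\tilde U\|\leq9\eps^2F+o(1)$.

Let $\mathcal P$ be the orthogonal projection onto the span of the $f_s$. By the Riemann--Lebesgue lemma $\mathcal P\nabla U_c=o(1)$, so
\[
\|\mathcal P\nabla u_c+\eps f^c\|_0\leq9\eps^2F+o(1).
\]
Let $Y=\mathcal P\nabla V$. For uniformly distributed $c$, the functions $\sin(c\cdot n_s)$ are orthogonal with mean square $1/2$. Since $\dim Y\leq K/2$,
\[
\E\dist(f^c,Y)^2=\tfrac12\sum_s\dist(f_s,Y)^2\geq F^2/4-o(1).
\]
For some $c$ we therefore have $\dist(u_c,V)\geq\eps F(\frac12-9\eps)-o(1)\geq\eps F/5$.
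\end{proof}

In both constructions below we place one group of probes for each large $M=2^i$, in disjoint regions. The functions $U_c$ of a group are supported in its region, so (iii) holds. Constants may depend on $d,\eps,P$, but not on $M$.

\paragraph{Proof of (2).}
Take $a=I$, $P=2d$, and $\eps$ with $(1+\eps)/(1-\eps)\leq\kappa$. We first describe group $M$ in the unit cube. Let $\omega\in C_c^\infty(\Omega)$ equal $1$ on $[1/16,3/4]^d$, and set
\[
U_c=\omega\sum_{j=1}^d\Big(c_jx_j+\tfrac12c_{d+j}x_j^2\Big),\qquad g_c=-\Delta U_c.
\]
Index the probes by the pairs $s=(\mathsf k,\mathsf m)$ of integer vectors with $M<\mathsf k_j\leq2M$ and $M/4<\mathsf m_j\leq M/2$. Thus $K=(M^2/4)^d$. Take $n_s=s$, $\psi_s=\mathsf k\cdot x$ and $\ell_s=1/|\mathsf k|$.

Tile space by cubes of side $\eps/(4\pi dM)$, and split each tile into $M^d$ equal subcubes labelled by $\mathsf k$. Support $\rho_s$ in the subcube labelled $\mathsf k$ of the tile containing the point $(\mathsf m_j/\mathsf k_j)_j$. These subcubes are distinct, because for fixed $\mathsf k$ the points are $1/(2M)$-separated. On the support of $\rho_s$,
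\[
e_s\cdot\nabla U_c/\ell_s=\sum_j\mathsf k_j(c_j+c_{d+j}x_j)
\]
is within $\eps$ of $c\cdot n_s$, which is (ii). Take for $\rho_s$ rescaled copies of one bump, multiplied by factors in $[1/2,1]$ that equalize the norms $\|\ell_s\rho_s\|_0$. Then $F\asymp M^{-1}$.

Now move group $M=2^i$ by a dilation to a cube of side $i^{-2}$; these cubes can be chosen disjoint in $\Omega$. Multiply $U_c$ by $c_0i^{-4}$ and $\ell_s$ by $c_0i^{-2}$, where $c_0$ is a small constant. This preserves (ii), gives $\|g_c\|_{L^\infty}\leq1/2$ for $g_c=-\Delta U_c$, and leads to $F\asymp i^{-d-2}M^{-1}$.

The energy $W/(1-\eps)$ defines a medium of contrast $\kappa$. Applying Lemma \ref{lemprobe} to the first group with $K\geq2n$ proves (2).

\paragraph{Proof of (3).}
The linear medium will carry $P$ numbers, with little loss, to a very thin tube around a line. Each probe along the tube reads a different linear combination of them. The following lemma provides these combinations.

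\begin{Lemma}\label{lemode}
For $w\in\R^P$ near $0$ there are functions $\gamma_w(\xi)$ and $R_{j,w}(\xi)$, $1\leq j\leq P$, smooth in $(w,\xi)$, with the following properties. We have $\gamma_0=0$, all $\gamma_w$ are supported in one compact subset of $(-1,1)\setminus\{0\}$, and
\[
R_{j,w}''=j^2(1+\gamma_w)R_{j,w},\qquad R_{j,w}(0)=1+w_j.
\]
Furthermore $R_{j,w}$ equals $e^{j\xi}$ for $\xi\geq1$ and is a multiple of $e^{j\xi}$ for $\xi\leq-1$.
\end{Lemma}
\begin{proof}
For $\gamma\in C_c^\infty((-1,1)\setminus\{0\})$, let $R_j$ solve $R_j''=j^2(1+\gamma)R_j$ with $R_j=e^{j\xi}$ for $\xi\geq1$. The derivative of $R_j(\xi)$ at $\gamma=0$ is
\[
\gamma\mapsto j\int_\xi^1\sinh(j(\xi'-\xi))\,e^{j\xi'}\gamma(\xi')\,d\xi'.
\]
So the derivatives of $R_j(0)$ and of $(R_j'-jR_j)(-1)$ are nonzero multiples of
\[
\int_0^1(e^{2j\xi}-1)\gamma\,d\xi\qquad\text{and}\qquad\int_{-1}^1e^{2j\xi}\gamma\,d\xi.
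\]
These $2P$ functionals are linearly independent, as one sees by testing first on $(-1,0)$ and then on $(0,1)$. The inverse function theorem, on a suitable $2P$-dimensional space of functions $\gamma$, gives $\gamma_w$ with $R_j(0)=1+w_j$ and $(R_j'-jR_j)(-1)=0$.
\end{proof}

Let $\eps=1/32$ and $\alpha=P^{-2}$. Let $(r,\vartheta)$ be polar coordinates in the $(x_1,x_2)$-plane about $(1/2,1/2)$. Group $M$ occupies the slab $1/M<x_3<2/M$. There we set
\[
K=M^P,\qquad\delta=M^{-P-10},\qquad\xi=\alpha\ln(r/\delta).
\]
In the middle third of the slab, choose $K$ equally spaced intervals $I_s$ of length $1/(6MK)$, indexed by $s\in\{1,\ldots,M\}^P$. Choose a smooth path $w(x_3)\in[0,1/M]^P$ that vanishes outside the middle third, equals $s/M^2$ on $I_s$, and satisfies $|w'|\leq CK$.

In the frame $(e_r,e_\vartheta,e_3,\ldots,e_d)$ let
\[
a=\operatorname{diag}\big(\alpha^{-2},\,1+\gamma_{w(x_3)}(\xi),\,1,\ldots,1\big),
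\]
with $\gamma$ replaced by $0$ outside the slabs. For large $M$ we have $|\gamma_w|\leq1/2$. In each cross-section, the planar part of $\diiv(a\nabla\cdot)$ is $r^{-2}(\partial_\xi^2+(1+\gamma_w)\partial_\vartheta^2)$. By Lemma \ref{lemode} it annihilates
\[
V_c:=M^{-5}\sum_{j=1}^P\frac{c_j}{j}\,R_{j,w(x_3)}(\xi)\sin j\vartheta.
\]
This also holds weakly across $r=0$. Indeed, $V_c$ is there a combination of the $H^1$ functions $r^{j\alpha}\sin j\vartheta$, whose boundary terms on small circles tend to zero. Since $j\alpha\leq1/P$ and $P\geq10$, we have $\delta^{-j\alpha}\leq M^2$. Hence $|V_c|\leq CM^{-3}$ everywhere, and $|\nabla V_c|\leq CM^{-3}$ for $r\geq1/8$.

Let $U_c=\omega V_c$, where $\omega$ is the product of the following smooth cutoffs:
\begin{itemize}
\item a fixed function of $r$, equal to $1$ for $r\leq1/8$ and to $0$ for $r\geq1/4$;
\item a fixed function of $Mx_3$, supported in the slab and equal to $1$ on its middle third;
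\item fixed functions of $x_4,\ldots,x_d$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$.
\end{itemize}
Since $\partial_3\omega\,\partial_3V_c=0$, we can write
\[
-\diiv(a\nabla U_c)=g_c-\partial_3(\omega\,\partial_3V_c),
\]
where $g_c$ collects the remaining terms, in which $\omega$ is differentiated. These satisfy $\|g_c\|_{L^\infty}\leq C/M$. The function $\partial_3V_c$ vanishes for $r\geq e^{1/\alpha}\delta$ and is bounded by $CM^{-5}K$. Therefore
\begin{equation}\label{eqadiab}
\|g_c+\diiv(a\nabla U_c)\|_{H^{-1}}\leq CM^{-5}K\delta=CM^{-15}.
\end{equation}

For probe $s$ take $\psi_s=\vartheta$ and $\ell_s=M^{-7}/r$. Let $\rho_s$ be a fixed bump rescaled to the box
\[
|\xi|\leq M^{-3},\qquad|\vartheta|\leq M^{-3},\qquad x_3\in I_s,\qquad x_4,\ldots,x_d\in[1/3,2/3].
\]
For large $M$ we have $e_s=e_\vartheta=ae_\vartheta$ on this box, and
\[
\frac{e_s\cdot\nabla U_c}{\ell_s}=M^2\sum_jc_jR_{j,s/M^2}(\xi)\cos j\vartheta=\sum_jc_j(M^2+s_j)+\mathcal O(M^{-1}).
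\]
This is (ii) with $n_s=(M^2+s_j)_j$.

Since $\ell_s^2\,r\,dr\,d\vartheta=\alpha^{-1}M^{-14}\,d\xi\,d\vartheta$, the norms $\|\ell_s\rho_s\|_0$ are equal and $F^2\asymp M^{-14}M^{-6}M^{-1}=M^{-21}$. So \eqref{eqadiab} gives (i) for large $M$.

The Hessian of $4W$ lies between $I$ and $5P^4I$, so $4W$ defines a medium of contrast $5P^4$. Its higher derivatives in $p$ are bounded because $\ell_s\geq1$ on the probes. For this medium Lemma \ref{lemprobe} gives $d_{M^P/2}(A)\geq M^{-11}$ for every large $M=2^i$. Taking the first such $M$ with $M^P\geq2n$ proves (3). \qed

\end{document}
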